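# On intersection of two mixing sets with bounded continuous variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Kılınç-Karzan and Küçükyavuz described the convex hull of an intersection of two mixing sets that arises from two-sided chance constraints. One of the two shared continuous variables in their set has no upper bound. We ask what happens when it is given one, keeping their assumptions on the data, including nonnegativity. With $m$ scenarios, linear optimization takes $O(m\log m)$ operations, and the convex hull has an extended formulation of size $O(m\log m)$. Nevertheless, the hulls become universal: every rational polytope in the unit cube is, with linear overhead, a cross-section of a normal cone of one of them. Hence facets can need exponentially large coefficients for data of magnitude $O(m)$, and finding a most violated inequality is as hard as solving an arbitrary linear system over the unit cube. On the positive side, we give a closed-form class of inequalities, separable in $O(m\log m)$ operations, that approximates the hull within a factor of $5/4$. This factor is sharp for the class.

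**Keywords** Mixing inequalities · Two-sided chance constraints · Convex hull · Universality · Separation

**Mathematics Subject Classification** 90C11 · 90C15 · 90C57

## 1 Introduction

Let $\Omega=\{1,\dots,m\}$ be a set of scenarios, let $w_j,v_j$ for $j\in\Omega$ be given numbers, and let $u_p,u_d>0$. This paper concerns the set $\mathcal P$ of solutions to

$$
\begin{aligned}
&y_p+y_d+w_jz_j\ge w_j, &&\forall j\in\Omega, &&\text{(1a)}\\
&y_p-y_d+(v_j+u_d)z_j\ge v_j, &&\forall j\in\Omega, &&\text{(1b)}\\
&0\le y_p\le u_p, &&&&\text{(1c)}\\
&0\le y_d\le u_d, &&&&\text{(1d)}\\
&z\in\{0,1\}^m. &&&&\text{(1e)}
\end{aligned}
$$

Let $\mathcal P_\infty$ be the same set without the bound $y_p\le u_p$. Liu, Kılınç-Karzan and Küçükyavuz [9] studied $\mathcal P_\infty$ when $0\le v_j\le w_j\le u_d$ for all $j$. They proved that its convex hull is given by the variable bounds, the mixing inequalities [2,5] for (1a) and for (1b), and one further class. The members of that class, the generalized mixing inequalities, have the form $2y_p\ge\pi^\top(\mathbf 1-z)$, where each $\pi_j$ is a sum of at most two differences of the data.

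We ask what the missing bound does to the convex hull. Under the same assumptions on the data, the answer has three parts.

1. The set remains easy to optimize over, and its hull has an extended formulation with $O(m)$ variables and $O(m\log m)$ constraints (Proposition 3.1 and Theorem 3.1).
2. The facets become arbitrarily complicated. Every rational polytope in the unit cube is linearly isomorphic to the set of normalized inequalities supporting some $\operatorname{conv}(\mathcal P)$ at a single point. The number of scenarios and the magnitude of the data are linear in the encoding length of the polytope (Theorem 3.2).
3. A closed-form class of inequalities gives at least $4/5$ of the hull's lower bound on $y_p$, for every fractional $z$. The constant is sharp (Theorem 4.1).

We write $(a)_+=\max\{a,0\}$, $y=(y_p,y_d)$ and $\bar z=\mathbf 1-z$, and we list points as $(y,\bar z)$. The box $[0,u_p]\times[0,u_d]$ is denoted by $Y$, and the incidence vector of $V\subseteq\Omega$ by $\chi_V$. If $A$ assigns weights to finitely many real numbers, then $A(I)$ is the total weight in the set $I$.

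### 1.1 Two-sided chance-constrained programs

System (1) is a substructure of the scenario reformulation of the constraint

$$\mathbb P\big(|d^\top x-h(\omega)|\le p^\top x-q(\omega)\big)\ge 1-\epsilon,\qquad x\in X,$$

with $y_p=p^\top x$, $y_d=d^\top x$, $w_j=q_j+h_j$ and $v_j=q_j-h_j$. The domain $X$ in [9] is compact, so $y_p$ and $y_d$ are bounded on both sides. The set $\mathcal P_\infty$ retains three of these four bounds.

The fourth bound limits the width of the tolerance band, as a reserve capacity would. When $\max_jw_j+\max_jv_j>2u_p$, no decision satisfies all scenarios. This is a common reason for using a chance constraint, and it is the case in which the new phenomena appear.

### 1.2 Related sets

Kılınç-Karzan, Küçükyavuz and Lee [7] explained the theorem of [9] through submodularity. They extended it, under conditions on the data, to several mixing sets with a *lower* bound on the sum of the continuous variables. Niu, Dey, Günlük and Lee [10] recently studied the epigraph of the width of a bounding box. In dimension one they describe all facets and separate them by minimum-cost flow. In both of these sets every binary vector is feasible, whereas scenarios in $\mathcal P$ can conflict.

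Conflicts between binary variables do appear in the mixed vertex packing problem of Atamtürk, Nemhauser and Savelsbergh [2]. Our closed-form inequalities combine the ideas behind their star and mixed clique inequalities with the aggregation in [9]. Polynomial formulations of $\operatorname{conv}(\mathcal P)$ follow from disjunctive programming [3], as used in [8,10], so the contribution of Theorem 3.1 is the nearly linear size.

Universality theorems are known for three-way transportation polytopes [4] and local marginal polytopes [12]. Like those works, we first pass to a system with 0/1 coefficients. We also borrow two tools from optimal transport on the line: matching by the parenthesis rule [1,11] and decomposition by level crossings [6].

### 1.3 Outline

Section 2 represents scenarios as intervals and introduces two classes of valid inequalities. Section 3 treats optimization, the outer description and universality. Section 4 treats exact and approximate separation, and Sect. 5 lists open questions. Two standard auxiliary lemmas are proved in the appendices.

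## 2 Problem setup and valid inequalities for the set $\mathcal P$

Put $L=2u_p$. The following assumptions hold throughout.

**A1:** $0\le v_j\le w_j\le u_d$ for all $j\in\Omega$.

**A2:** $w_j+v_j\le L$ for all $j\in\Omega$.

Assumption **A1** is taken from [9] and is a real restriction. Assumption **A2** loses no generality, because a scenario violating it has $z_j=1$ throughout $\mathcal P$.

The *window* of scenario $j$ is the interval
$$J_j=[w_j,\;L-v_j]\subseteq[0,L].$$
When $y_p=u_p$, scenario $j$ is satisfied exactly if $y_p+y_d\in J_j$. Two scenarios *conflict* if their windows are disjoint. Let $T$ be the set of all endpoints of windows. For $s\le t$ and $\pi\in\mathbb R^m$, define
$$V(s,t)=\{j: J_j\supseteq[s,t]\},\qquad \Lambda_\pi(s,t)=\sum_{j\in V(s,t)}\pi_j .$$
For $V\subseteq\Omega$, let $Q(V)=\{y:(y,\chi_V)\in\mathcal P\}$. In particular, $Q(\emptyset)=Y$.

**Observation 2.1**

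(i) *For $V\ne\emptyset$, the set $Q(V)$ is nonempty if and only if $\bigcap_{j\in V}J_j$ is nonempty. If this intersection is $[s,t]$, then*
$$C(V):=\Big(\frac{L-(t-s)}2,\ \frac{s+t-L}2,\ \chi_V\Big)\in\mathcal P .$$

(ii) *If $(y,\bar z)\in\operatorname{conv}(\mathcal P)$ and $0\le\bar z'\le\bar z$, then $(y,\bar z')\in\operatorname{conv}(\mathcal P)$. A valid inequality $\ell(y)\ge\pi^\top\bar z$, with $\ell$ affine, stays valid when the negative entries of $\pi$ are set to zero. Hence $\operatorname{conv}(\mathcal P)$ is defined by $\bar z\ge0$ and the valid inequalities with $\pi\ge0$.*

*Proof* Let $a=\max_{j\in V}w_j$ and $b=\max_{j\in V}v_j$. Then
$$Q(V)=\{y\in Y:\ y_p+y_d\ge a,\ y_p-y_d\ge b\},$$
and the windows intersect in $[a,L-b]$. If $Q(V)\neq\emptyset$, then $a+b\le L$. Conversely, if $a+b\le L$, then $(\frac{a+b}2,\frac{a-b}2)\in Q(V)$ by **A1**. Part (ii) holds because setting a coordinate of $\bar z$ to zero is a linear map of $\mathcal P$ into itself. □

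To minimize affine functions over $Q(V)$, we use the following seven triples.

| $k$ | $\ell_k(y)$ | $\phi_k(s)$ | $\psi_k(t)$ |
|---|---|---|---|
| 0 | $1$ | $1$ | $0$ |
| 1 | $y_p+y_d$ | $s$ | $0$ |
| 2 | $2y_p$ | $s$ | $L-t$ |
| 3 | $y_p-y_d+u_d$ | $u_d$ | $L-t$ |
| 4 | $u_d-y_d$ | $0$ | $(u_d+u_p-t)_+$ |
| 5 | $u_p-y_p$ | $0$ | $0$ |
| 6 | $y_d$ | $(s-u_p)_+$ | $0$ |

Call an affine function $\ell$ *admissible* if it is nonnegative on $Y$. The left-hand side of every valid inequality $\ell(y)\ge\pi^\top\bar z$ is admissible.

The gradients of $\ell_1,\dots,\ell_6$ are in cyclic order, and consecutive ones make an angle of at most $90^\circ$. Any two consecutive functions vanish at a common corner of $Y$. Thus every admissible $\ell$ can be written as
$$\ell=\gamma\ell_0+\alpha\ell_k+\beta\ell_{k+1},\qquad \alpha,\beta\ge0,\quad\gamma=\min_Y\ell\ge0,\tag{2}$$
where $1\le k\le6$ and index 7 means index 1. The *profiles* $\phi,\psi$ of $\ell$ are the same combinations of the functions in the last two columns. On $[0,L]$ both are nonnegative, $\phi$ is nondecreasing, and $\psi$ is nonincreasing.

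**Lemma 2.1** *Let $\ell$ be admissible with profiles $\phi,\psi$.*

(i) *If $V\ne\emptyset$ and $\bigcap_{j\in V}J_j=[s,t]\neq\emptyset$, then $\min_{Q(V)}\ell=\phi(s)+\psi(t)$.*

(ii) *For all $s\le t$ in $T$, we have $\min_{Q(V(s,t))}\ell\le\phi(s)+\psi(t)$.*

(iii) *For $\pi\ge0$, the inequality $\ell(y)\ge\pi^\top\bar z$ is valid for $\mathcal P$ if and only if*
$$\Lambda_\pi(s,t)\le\phi(s)+\psi(t)\qquad\text{for all } s\le t\text{ in }T.\tag{3}$$

*Proof* (i) Put $a=s$, $b=L-t$, $d^-=(a-u_p)_+$ and $d^+=\min\{u_d,u_p-b\}$. Then $d^-\le\frac{a-b}2\le d^+$, and
$$Q(V)=\{y:\ d^-\le y_d\le d^+,\ \max\{a-y_d,\,b+y_d\}\le y_p\le u_p\}.$$
It follows that $\ell_k\ge\phi_k(s)+\psi_k(t)$ on $Q(V)$ for each $k$. These bounds are attained simultaneously

- for $k=1,2,3$ at $(\frac{a+b}2,\frac{a-b}2)$,
- for $k=3,4$ at $(b+d^+,d^+)$,
- for $k=4,5$ at $(u_p,d^+)$,
- for $k=5,6$ at $(u_p,d^-)$,
- for $k=6,1$ at $(a-d^-,d^-)$.

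Now apply (2).

(ii) If $V(s,t)=\emptyset$, the minimum is $\gamma\le\phi(s)$. Otherwise the windows of $V(s,t)$ intersect in an interval containing $[s,t]$, and the claim follows from (i) and monotonicity.

(iii) Necessity follows from (ii). Sufficiency follows from admissibility and (i), since a set $V$ as in (i) is contained in $V(s,t)$. □

### 2.1 Valid inequalities

For $s\in T$, let $s^-$ and $s^+$ be its predecessor and successor in $T$. Put
$$\Delta\phi_k(s)=\phi_k(s)-\phi_k(s^-),\qquad\Delta\psi_k(t)=\psi_k(t)-\psi_k(t^+),$$
where the value at a missing neighbor is zero. These differences are nonnegative. A *clique* is a possibly empty set of pairwise conflicting scenarios.

**Proposition 2.1** *For each $s\in T$, let $S_s$ be a clique with windows in $[s,L]$. For each $t\in T$, let $S'_t$ be a clique with windows in $[0,t]$. For $k=0,\dots,6$, the* layered mixing inequality
$$\ell_k(y)\ \ge\ \sum_{s\in T}\Delta\phi_k(s)\sum_{j\in S_s}\bar z_j+\sum_{t\in T}\Delta\psi_k(t)\sum_{j\in S'_t}\bar z_j\tag{4}$$
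*is valid for $\mathcal P$.*

*Proof* Let $(y,\chi_V)\in\mathcal P$. The case $V=\emptyset$ is clear, so let the windows of $V$ intersect in $[s_0,t_0]$. A clique contains at most one element of $V$. Moreover, $S_s$ contains none if $s>s_0$, and $S'_t$ contains none if $t<t_0$. The right-hand side is therefore at most $\phi_k(s_0)+\psi_k(t_0)\le\ell_k(y)$. □

*Remark 2.1* For $k=0$, inequalities (4) are the clique inequalities. With cliques of size at most one, the cases $k=1,3$ contain the two classes of mixing inequalities, and the case $k=2$ contains the generalized mixing inequalities of [9].

The next example shows that adding the bound and the clique inequalities to $\operatorname{conv}(\mathcal P_\infty)$ can lose a factor arbitrarily close to $m$.

*Example 2.1* Let $D\ge m$, $u_p=D$, $u_d=2D$ and $(w_j,v_j)=(D+j,D-j)$. The windows are distinct points. The point
$$(y,\bar z)=\tfrac1m\big(D+\tfrac{m-1}2,\ \tfrac{m+1}2,\ \mathbf 1\big)$$
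lies on the segment from the origin to a point of $\mathcal P_\infty$, so it is in $\operatorname{conv}(\mathcal P_\infty)$. It also satisfies $y_p\le u_p$ and all clique inequalities. However, $y_p\ge D\sum_j\bar z_j$ is valid for $\mathcal P$, and it forces $y_p=D$ at this $\bar z$. The ratio of the two values of $y_p$ tends to $m$ as $D\to\infty$.

Our second class allows a scenario to draw on $\phi$ in the left part of its window and on $\psi$ in the right part. A *head* of $J_j$ is an initial segment $H$ of $J_j\cap T$, which may be empty or the whole set.

**Proposition 2.2** *Let $\ell$ be admissible with profiles $\phi,\psi$. For each $j$ and each head $H$ of $J_j$, let $\sigma_{jH}\ge0$, and suppose that*
$$\sum_{(j,H):\,t\in H}\sigma_{jH}\le\phi(t),\qquad \sum_{(j,H):\,t\in J_j\setminus H}\sigma_{jH}\le\psi(t)\qquad\forall t\in T.\tag{5}$$
*Then the* switching inequality
$$\ell(y)\ge\sum_{(j,H)}\sigma_{jH}\,\bar z_j\tag{6}$$
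*is valid for $\mathcal P$.*

*Proof* If $s\le t$ are in $J_j\cap T$, then every head $H$ of $J_j$ satisfies $s\in H$ or $t\in J_j\setminus H$. Hence (5) implies (3). □

*Example 2.2* Let $D\ge2$, $L=3D+1$, $u_d=2D+1$, $w=(D+1,2D,2D+1)$ and $v=(D+1,D,0)$. The windows are $[D+1,2D]$, $[2D,2D+1]$ and $[2D+1,3D+1]$.

Give $J_1$ weight $D$ with the full head and weight $D+1$ with the empty head. Give $J_2$ weight $D$ with head $\{2D\}$, and give $J_3$ weight $2D+1$ with the full head. Then (5) holds for $\ell=2y_p$, and we obtain
$$2y_p\ge(2D+1)\bar z_1+D\bar z_2+(2D+1)\bar z_3.\tag{7}$$
We will see in Sect. 4.2 that inequalities (4) do not imply (7).

## 3 Convex hull of the set $\mathcal P$

The polytope $\operatorname{conv}(\mathcal P)$ is full-dimensional, since it contains $Y\times\{0\}$ and the points $C(\{j\})$.

### 3.1 Complexity of linear optimization over $\mathcal P$

**Proposition 3.1** *Under* **A1** *and* **A2**, *a linear function can be minimized over $\mathcal P$ with $O(m\log m)$ arithmetic operations and comparisons.*

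*Proof* Up to a constant, the objective is $\ell(y)-\pi^\top\bar z$ with $\min_Y\ell=0$. By Observation 2.1(ii), scenarios with $\pi_j<0$ may be deleted. By Lemma 2.1, the optimal value is then the smaller of zero and
$$\min\{\phi(s)+\psi(t)-\Lambda_\pi(s,t):\ s\le t\text{ in }T\}.$$

Keep an array indexed by $T$ and initialized to $\psi$. Scan $s\in T$ in increasing order. For each $j$ with $w_j=s$, subtract $\pi_j$ from the entries $t\le L-v_j$. Then find the least entry with $t\ge s$ and add $\phi(s)$ to it. A segment tree performs each of these $O(m)$ range operations in $O(\log m)$ steps. The proof of Lemma 2.1 supplies a minimizer. □

### 3.2 Outer description of $\operatorname{conv}(\mathcal P)$

**Theorem 3.1** *Under* **A1** *and* **A2**, *the following statements hold.*

(i) *Every valid inequality $\ell(y)\ge\pi^\top\bar z$ with $\pi\ge0$ is a switching inequality. Hence (6) and $\bar z\ge0$ describe $\operatorname{conv}(\mathcal P)$.*

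(ii) *A point $(y,\bar z)$ is in $\operatorname{conv}(\mathcal P)$ if and only if there are $A,B\in\mathbb R^T_+$ with*
$$\ell_k(y)\ge\sum_{t\in T}\big(\phi_k(t)A(t)+\psi_k(t)B(t)\big),\qquad k=0,\dots,6,\tag{8a}$$
$$0\le\bar z_j\le A(H)+B(J_j\setminus H)\qquad\text{for all }j\text{ and all heads }H\text{ of }J_j.\tag{8b}$$

(iii) *The hull has an extended formulation with $O(m)$ variables and $O(m\log m)$ constraints and nonzero coefficients.*

The proof uses a discrete form of the formula for the directional coupling; see [1] and [11, Corollary 2.4].

**Lemma 3.1** *For any $A,B\in\mathbb R_+^T$ there are weights $\lambda(s,t)\ge0$, for $s\le t$ in $T$, such that $\sum_t\lambda(s,t)\le A(s)$, $\sum_s\lambda(s,t)\le B(t)$, and*
$$\sum_{[s,t]\subseteq J_j}\lambda(s,t)=\min_{H}\{A(H)+B(J_j\setminus H)\}\qquad\forall j\in\Omega,$$
*where $H$ ranges over the heads of $J_j$.*

*Proof* See Appendix A. □

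*Proof of Theorem 3.1* (i) Suppose that no $\sigma\ge0$ satisfies (5) and $\sum_H\sigma_{jH}=\pi_j$ for all $j$. By Farkas' lemma, there are $A,B\ge0$ and $x\in\mathbb R^m$ such that $x_j\le A(H)+B(J_j\setminus H)$ for all $(j,H)$, and
$$\pi^\top x>\sum_t\big(\phi(t)A(t)+\psi(t)B(t)\big).$$
With $\lambda$ from Lemma 3.1, condition (3) gives
$$\pi^\top x\le\sum_{s\le t}\lambda(s,t)\Lambda_\pi(s,t)\le\sum_{s\le t}\lambda(s,t)\big(\phi(s)+\psi(t)\big)\le\sum_t\big(\phi(t)A(t)+\psi(t)B(t)\big),$$
a contradiction.

(ii) A point $(y,\chi_V)\in\mathcal P$ satisfies (8) with $A=B=0$ if $V=\emptyset$. If the windows of $V$ intersect in $[s,t]$, take for $A$ and $B$ the unit weights at $s$ and at $t$. By convexity, (8) is solvable for every point of the hull.

Conversely, suppose that (8) holds, and consider a switching inequality. By (8b), (5), (8a) and (2),
$$\sum_{(j,H)}\sigma_{jH}\bar z_j\le\sum_t\big(\phi(t)A(t)+\psi(t)B(t)\big)\le\ell(y).$$
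So the point is in the hull by (i).

(iii) Use the prefix sums $\hat A,\hat B$ of $A,B$ as variables, and let both be zero at an artificial predecessor of $\min T$. For $J_j=[s,t]$, the upper bounds in (8b) become
$$\bar z_j\le\hat B(t)-\hat A(s^-)+\min_{s^-\le\theta\le t}\big(\hat A(\theta)-\hat B(\theta)\big).$$
Build a balanced binary tree whose leaves carry the expressions $\hat A(\theta)-\hat B(\theta)$ in order. Give each internal node a variable bounded above by the values of its children. Each range of leaves is the union of $O(\log m)$ subtrees. Thus each minimum can be replaced by $O(\log m)$ constraints with boundedly many terms. □

### 3.3 Which coefficient vectors occur in facets of $\operatorname{conv}(\mathcal P)$?

Theorem 3.1 describes the valid inequalities by a linear system, but it does not list the facets. We now show that such a list would have to include the vertices of arbitrary polytopes.

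Let
$$K=\{\xi\in[0,1]^n:\ G\xi\le g\}\tag{9}$$
with $G$ and $g$ integral. The set $K$ may be empty. The *length* $N$ of (9) is $n$ plus the total number of binary digits of the nonzero entries of $G$ and $g$. An inequality *supports* the hull at a point if it is valid, is tight at that point, and is not $0\ge0$.

**Theorem 3.2** *For every system (9) of length $N$, there is an instance satisfying* **A1** *and* **A2**, *with $O(N)$ scenarios and integer data of magnitude $O(N)$, and a point $p^*\in\operatorname{conv}(\mathcal P)$, with the following properties.*

(i) *Every inequality supporting $\operatorname{conv}(\mathcal P)$ at $p^*$ is a positive multiple of one of the form $2y_p\ge\pi^\top\bar z$ with $\pi\ge0$.*

(ii) *The map $\pi\mapsto(\pi_1,\dots,\pi_n)$ is a bijection from the set of these vectors $\pi$ onto $K$.*

(iii) *Under this bijection, the facets containing $p^*$ correspond to the vertices of $K$.*

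We start from a normal form of the kind used in [4,12].

**Lemma 3.2** *There is a 0/1 matrix $M$ with $O(N)$ ones, and with no zero row or column, such that projection onto the first $n$ coordinates maps $\{\eta\ge0:M\eta=\mathbf 1\}$ bijectively onto $K$.*

*Proof* See Appendix B. □

*Proof of Theorem 3.2* Let $M$ have $r$ rows and $N_1$ ones. We call the positions of the ones *entries*.

(a) *The instance.* Put $u_p=4N_1+2r$ and $u_d=L=2u_p$. Partition the integers $u_p+1,\dots,L$ into blocks of consecutive integers. First come blocks $\{e_1,e_2,e_3,e_4\}$, one for each entry $e$. Then come blocks $\{\rho_1,\rho_2\}$, one for each row $\rho$. There are three kinds of windows:

- the *span* of each block, namely $[e_1,e_4]$ or $[\rho_1,\rho_2]$;
- for each entry $e$, lying in row $\rho$, the windows $[e_2,e_3]$, $[u_p,e_3]$ and $[e_2,\rho_1]$;
- for each column, with entries $e^1,\dots,e^q$ in the order of their blocks, the *links*
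$$[u_p,e^1_2],\ \ [e^1_3,e^2_2],\ \ \dots,\ \ [e^{q-1}_3,e^q_2],\ \ [e^q_3,L].$$

There are at most $7N_1$ windows, and $T=\{u_p,\dots,L\}$. A window $[s,t]$ stands for the scenario $(w_j,v_j)=(s,L-t)$. Since $u_p\le s\le t\le L$, Assumptions **A1** and **A2** hold.

Call the following intervals *probes*:
$$[e_1,e_4],\ [e_1,e_2],\ [e_2,e_2],\ [e_3,e_3],\ [e_3,e_4]\quad\text{for each entry }e,$$
$$[\rho_1,\rho_2],\ [\rho_1,\rho_1]\quad\text{for each row }\rho.$$
Each probe is an intersection of at most two windows, and each window contains a probe. Let $p^*$ be the barycenter of $(0,u_d/2,0)$ and the points $C(V(s,t))$ for all probes $[s,t]$. All $\bar z$-coordinates of $p^*$ are positive.

(b) *The supporting inequalities.* Let $\ell(y)\ge\pi^\top\bar z$ support the hull at $p^*$. It is tight at each of the points averaged in $p^*$. Since $\ell$ is admissible and vanishes at $(0,u_d/2)$, it is a nonnegative multiple of $y_p$.

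If $\pi$ had negative entries, setting them to zero would give a valid inequality violated by $p^*$. Hence $\pi\ge0$. If $\ell$ were zero, tightness would force $\pi=0$. This proves (i).

The profiles of $2y_p$ are $s$ and $L-t$. By Lemma 2.1, the vectors in (ii) are therefore the solutions of
$$\pi\ge0,\qquad\Lambda_\pi(s,t)\le L-(t-s)\ \text{ for all }s\le t\text{ in }T,\quad\text{with equality on the probes.}\tag{10}$$

(c) *The equations in (10).* Fix an entry $e$ in row $\rho$. Exactly five windows meet its block without containing it. Let $c,f,f'$ be the weights that $\pi$ gives to $[e_2,e_3]$, $[u_p,e_3]$ and $[e_2,\rho_1]$. Let $a$ be the weight of the link ending at $e_2$, and $b$ the weight of the link starting at $e_3$.

Subtracting the equation of the probe $[e_1,e_4]$ from those of the other four probes gives
$$a+f=2,\qquad a+f+f'+c=3,\qquad b+f+f'+c=3,\qquad b+f'=2.$$
These equations say exactly that, for some number $\eta_e$,
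$$f=f'=\eta_e,\qquad c=1-\eta_e,\qquad a=b=2-\eta_e.\tag{11}$$
Consecutive entries of a column share a link, so $\eta_e$ depends only on the column of $e$. This defines a vector $\eta\ge0$ indexed by the columns.

The windows that meet the block of row $\rho$ without containing it are the windows $[e_2,\rho_1]$ for the entries $e$ of that row. The difference of the two probe equations of this block is therefore $(M\eta)_\rho=1$. The remaining equation of each block determines the weight of its span. Thus $\pi\mapsto\eta$ is an injection from the solutions of (10) into $\{\eta\ge0:M\eta=\mathbf 1\}$.

(d) *The inequalities in (10).* Conversely, let $\eta\ge0$ and $M\eta=\mathbf 1$, so that $\eta\le\mathbf 1$. Define $\pi$ by (11) and the probe equations of the spans. By (c), all equations in (10) hold.

Call a window *long* if it is not contained in the span of one block. The windows $[u_p,e_3]$ have total weight $r$, and so do the windows $[e_2,\rho_1]$. There are at most $2N_1$ links, each of weight at most 2. Hence the long windows have total weight at most $u_p$. In particular, each span receives weight at least $L-3-u_p>0$, so $\pi\ge0$.

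If $s\le t$ do not lie in a common block, then only long windows contain $[s,t]$. In that case
$$\Lambda_\pi(s,t)\le u_p\le L-(t-s).$$
In a row block, the only interval that is not a probe is $[\rho_2,\rho_2]$, and it has $\Lambda_\pi=L-1$. In an entry block, five intervals are not probes, and the table shows that they satisfy (10).

| $[s,t]$ | $[e_1,e_1]$ | $[e_4,e_4]$ | $[e_2,e_3]$ | $[e_1,e_3]$ | $[e_2,e_4]$ |
|---|---|---|---|---|---|
| $\Lambda_\pi(s,t)$ | $L-1$ | $L-1$ | $L-2+\eta_e$ | $L-3+\eta_e$ | $L-3+\eta_e$ |
| $L-(t-s)$ | $L$ | $L$ | $L-1$ | $L-2$ | $L-2$ |

So $\pi\mapsto\eta$ is a bijection. For $i\le n$, let scenario $i$ be the window $[u_p,e_3]$ of the first entry $e$ of column $i$. Then $\pi_i=\eta_i$, and (ii) follows from Lemma 3.2.

Finally, the solutions of (10) form a cross-section of the normal cone of the hull at $p^*$. The hull is full-dimensional, so the extreme rays of this cone correspond to the facets containing $p^*$. A linear bijection between polytopes preserves vertices, which gives (iii). □

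**Corollary 3.1** *Every rational vector in $[0,1]^n$ is a subvector of $\pi$ in a facet-defining inequality $2y_p\ge\pi^\top\bar z$ of some instance. For every $k\ge1$, some instance with $O(k)$ scenarios and integer data of magnitude $O(k)$ has a facet for which every integer representation has a coefficient of absolute value at least $2^k$.*

*Proof* Let $K$ be a single point. For the second claim, take $K=\{2^{-k}\}$, which has a description of length $O(k)$. □

## 4 Separation

### 4.1 Exact separation

By Theorem 3.1(iii), exact separation amounts to one linear program with $O(m\log m)$ nonzero coefficients. For $\mathcal P_\infty$, a most violated inequality $2y_p\ge\pi^\top\bar z$ can be found combinatorially [7,9]. For $\mathcal P$, any algorithm for this task solves general linear systems over the unit cube.

**Corollary 4.1** *Finding a point of (9), or deciding that none exists, reduces to maximizing $\pi^\top\bar z^*$ over the valid inequalities $2y_p\ge\pi^\top\bar z$, for a given $\bar z^*$ and an instance with $O(N)$ scenarios. The reduction takes $O(N)$ operations on integers of $O(\log N)$ bits.*

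*Proof* Write $p^*=(y^*,\bar z^*)$. The maximum is at most $2y_p^*$. By Theorem 3.2, equality holds if and only if $K\ne\emptyset$. In that case the first $n$ coordinates of any maximizer form a point of $K$.

The matrix $M$ and the windows are written down in $O(N)$ steps. The coordinates of $\bar z^*$ have a common denominator, and each numerator is the number of probes inside a window. This number is obtained in constant time from prefix counts over the blocks. □

### 4.2 Approximate separation

Let $\mathcal R$ be the polyhedron defined by $\bar z\ge0$ and the layered mixing inequalities (4). Fix $\bar z\ge0$. For an interval $I$, let $\nu(I)$ be the largest $\bar z$-weight of a clique whose windows lie in $I$. Then $(y,\bar z)\in\mathcal R$ if and only if
$$\ell_k(y)\ge\sum_{s\in T}\Delta\phi_k(s)\,\nu([s,L])+\sum_{t\in T}\Delta\psi_k(t)\,\nu([0,t]),\qquad k=0,\dots,6.\tag{12}$$

**Proposition 4.1** *Given $(y,\bar z)$ with $\bar z\ge0$, a most violated inequality (4) can be found with $O(m\log m)$ operations.*

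*Proof* After sorting $T$, the weighted interval scheduling recursion
$$\nu([s,L])=\max\Big\{\nu((s,L]),\ \max_{j:\,w_j=s}\big(\bar z_j+\nu((L-v_j,L])\big)\Big\}$$
gives all values $\nu([s,L])$ in linear time. Let each $s$ point to the subproblem attaining its maximum. Passing the weights $\Delta\phi_k(s)$ along these pointers from left to right accumulates the coefficients in linear time. The second sum is symmetric. □

**Theorem 4.1** *Assume* **A1** *and* **A2**, *and let $(y,\bar z)\in\mathcal R$.*

(i) *For every admissible $\ell$, there is $y'$ with $(y',\bar z)\in\operatorname{conv}(\mathcal P)$ and $\ell(y')\le\frac54\ell(y)$.*

(ii) *The point $(y,\frac45\bar z)$ is in $\operatorname{conv}(\mathcal P)$.*

*Neither constant can be improved, even for $m=3$. If no two scenarios conflict, then $\mathcal R=\operatorname{conv}(\mathcal P)$.*

Part (i) leaves $\bar z$ unchanged. The factor $5/4$ between the two relaxations therefore persists when both are intersected with any constraints on $z$, such as the knapsack constraint of the chance-constrained program.

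*Proof* For (i) we may assume $\min_Y\ell=0$, since subtracting the minimum only strengthens the claim. Let $\phi,\psi$ be the profiles of $\ell$. Call $\phi(s)+\psi(t)$ the *cost* of the interval $[s,t]$.

(a) *Two weight functions.* Define $A,B\in\mathbb R_+^T$ by
$$A([s,L])=\nu([s,L]),\qquad B([0,t])=\nu([0,t]).$$
Then $A$ is supported on left endpoints of windows, and $B$ on right endpoints. Both have total weight $\nu([0,L])$, which is at most 1 by (12) with $k=0$. Summation by parts in (12), together with (2), gives
$$\sum_t\big(\phi(t)A(t)+\psi(t)B(t)\big)\le\ell(y).\tag{13}$$

If $I'$ and $I''$ are disjoint subintervals of $I$, then $\nu(I)\ge\nu(I')+\nu(I'')$. For $J_j=[s,t]$, this yields $A(J_j)=\nu([s,L])-\nu((t,L])\ge\bar z_j$. Likewise $B(J_j)\ge\bar z_j$. It also yields
$$E(t):=A([0,t])-B([0,t])=\nu([0,L])-\nu([0,t])-\nu((t,L])\ge0.\tag{14}$$

(b) *Decomposition into levels.* Consider a walk that starts at height zero and visits $T$ in increasing order. At $t$ it first rises by $A(t)$ and then falls by $B(t)$, reaching height $E(t)$. It stays nonnegative and ends at zero.

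Let $h>0$ be a level crossed by the walk, other than the finitely many heights at which a step ends. The upward crossings of $h$ occur at points $s_1,\dots,s_q$ and the downward crossings at points $t_1,\dots,t_q$, where $q=q(h)$ and
$$s_1\le t_1<s_2\le t_2<\dots<s_q\le t_q.$$
Let $A_h$ put unit weight on each $s_i$, and let $B_h$ put unit weight on each $t_i$. Then $A=\int A_h\,dh$ and $B=\int B_h\,dh$. All integrands in this proof are piecewise constant in $h$.

For a window $J$, the difference $A_h(J)-B_h(J)$ is the net number of upward crossings of $h$ while the walk passes through $J$. It is nonnegative for all $h$ if $A(J)\ge B(J)$, and nonpositive for all $h$ otherwise. Hence
$$\int\min\{A_h(J_j),B_h(J_j)\}\,dh=\min\{A(J_j),B(J_j)\}\ge\bar z_j.\tag{15}$$

(c) *At every level, $u_d\ge s_1\ge L-t_1$.* Since $s_1$ is a left endpoint, **A1** gives $s_1\le u_d$. Suppose that $s_1<L-t_1$. Every window inside $[0,t_1]$ then has $w_j\ge v_j\ge L-t_1>s_1$. Consequently
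$$\nu([0,t_1])+\nu((t_1,L])\le\nu((s_1,L]),$$
and (14) gives $E(t_1)\ge A([0,s_1])$. The upward crossing at $s_1$ implies $A([0,s_1])>h$. The downward crossing at $t_1$ implies $E(t_1)<h$. This is a contradiction.

(d) *Rounding one level.* Let $c_h=\sum_i(\phi(s_i)+\psi(t_i))$. Consider the two families of $q$ intervals
$$\{[s_1,t_1],[s_2,s_2],\dots,[s_q,s_q]\}\qquad\text{and}\qquad\{[t_1,t_1],\dots,[t_{q-1},t_{q-1}],[s_q,t_q]\}.$$
Every window $J$ contains at least $\min\{A_h(J),B_h(J)\}$ members of the first family. Indeed, if $J$ contains $s_1$ but not $t_1$, then $B_h(J)=0$. Otherwise $J$ contains exactly $A_h(J)$ members. The same bound holds for the second family by symmetry.

The total costs of the two families exceed $c_h$ by
$$\sum_{i>1}\big(\psi(s_i)-\psi(t_i)\big)\le\psi(t_1)-\psi(t_q)\qquad\text{and}\qquad\sum_{i<q}\big(\phi(t_i)-\phi(s_i)\big)\le\phi(s_q)-\phi(s_1),$$
respectively. So the cheaper family, which we call $\mathcal I_h$, costs at most $c_h+\delta_h$, where
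$$\delta_h=\min\{\psi(t_1)-\psi(t_q),\ \phi(s_q)-\phi(s_1)\}.$$

We claim that $\delta_h\le c_h/4$. Suppose that $\delta_h>0$. Then $q\ge2$ and $\phi$ is not constant. Since $\phi_3,\phi_4,\phi_5$ are constant, $\ell_4$ has no positive multiplier in (2). By (c), we have $\phi_k(s_1)\ge\psi_k(t_1)$ for every $k\ne4$. Therefore
$$\phi(s_1)\ge\psi(t_1)\ge\delta_h,\qquad\phi(s_q)\ge\phi(s_1)+\delta_h\ge2\delta_h.$$
It follows that $c_h\ge\phi(s_1)+\psi(t_1)+\phi(s_q)\ge4\delta_h$.

(e) *Combining the levels.* For each $[s,t]\in\mathcal I_h$, Lemma 2.1(ii) provides a point of $\mathcal P$ with $\bar z$-part $\chi_{V(s,t)}$ at which $\ell$ is at most the cost of $[s,t]$. Give these points weight $dh$ and integrate over $h$. The total weight is $\int q(h)\,dh=A(T)\le1$. Put the remaining weight on a point of $Y\times\{0\}$ at which $\ell=0$.

The result is a point $(y',\bar z')\in\operatorname{conv}(\mathcal P)$. By (d) and (15), we have $\bar z'\ge\bar z$. By (d) and (13),
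$$\ell(y')\le\tfrac54\int c_h\,dh\le\tfrac54\ell(y).$$
Observation 2.1(ii) now gives (i).

For (ii), let $\ell(y)\ge\pi^\top\bar z$ be any valid inequality, and take $y'$ from (i). Then $\pi^\top\bar z\le\ell(y')\le\frac54\ell(y)$, so $(y,\frac45\bar z)$ satisfies the inequality.

If no two scenarios conflict, then no right endpoint is smaller than a left endpoint. Hence $q(h)=1$ and $\delta_h=0$ at every crossed level. The same argument then gives $\mathcal R\subseteq\operatorname{conv}(\mathcal P)$.

(f) *Sharpness.* In Example 2.2, the midpoint of $C(\{1\})$ and $C(\{3\})$ lies in $\mathcal R$. It has $2y_p=(4D+3)/2$ and $\bar z=(\frac12,0,\frac12)$. Raise $\bar z_2$ to $\frac12$.

The window $J_2$ meets both $J_1$ and $J_3$. Any interval $[s,L]$ or $[0,t]$ that contains $J_2$ also contains $J_1$ or $J_3$. So no value of $\nu$ in (12) changes, and the new point is in $\mathcal R$. At this point the right-hand side of the valid inequality (7) is $(5D+2)/2$. The ratio $(5D+2)/(4D+3)$ exceeds 1 and tends to $5/4$ as $D\to\infty$. This proves that both constants are sharp. □

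## 5 Future directions

All results above rely on Assumption **A1**, and they concern the hull of $\mathcal P$ without a knapsack constraint on $z$. Three questions remain open. Does a nearly linear formulation exist when $y_p$ is bounded and some $v_j$ are negative? Is there a closed-form class of inequalities with a factor below $5/4$? How much do inequalities (4), which we have not tested computationally, help in branch-and-cut when the bound on $y_p$ comes from an incumbent solution?

## Appendix A. Proof of Lemma 3.1

*Proof* Visit $T$ in increasing order while keeping a stack of divisible mass. At $t$, push mass $A(t)$ labeled $t$. Then remove mass $B(t)$ from the top, or empty the stack if it holds less. Let $\lambda(s,t)$ be the mass with label $s$ removed at $t$. The two marginal bounds are immediate.

Let $J_j\cap T=\{\tau_1<\dots<\tau_r\}$. Let $\mu_i$ be the mass with label at least $\tau_1$ that has been removed by the end of the visit to $\tau_i$, and let $\mu_0=0$. Mass with such labels lies above all other mass in the stack, so
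$$\mu_i=\min\{\mu_{i-1}+B(\tau_i),\ A([\tau_1,\tau_i])\}.$$
Unrolling this recursion gives $\mu_r=\min_H\{A(H)+B(J_j\setminus H)\}$. By definition, $\mu_r=\sum_{[s,t]\subseteq J_j}\lambda(s,t)$. □

## Appendix B. Proof of Lemma 3.2

*Proof* All variables are nonnegative. Each variable $a$, starting with $\xi_1,\dots,\xi_n$, is introduced with a partner $\bar a$ and the equation $a+\bar a=1$. One variable is fixed to 1, so that its partner is 0.

The equations $h+\bar h'=1$ and $h+h'+\bar a=1$, with $h,h'$ new, force $h=a/2$. Given $a$ and $b$, create new variables $h_a=a/2$ and $h_b=b/2$ in this way. The equation $h_a+h_b+\bar c=1$, with $c$ new, then forces $c=(a+b)/2$. Such an *average* uses boundedly many ones, determines its new variables uniquely, and does not restrict $a,b\in[0,1]$.

Consider a nontrivial row of $G\xi\le g$. Move negative terms to the other side and expand the coefficients in binary. Each side becomes a sum of terms $2^ka$, where $a$ is some $\xi_i$ or a constant. An empty side is written as $2^0\cdot0$. Let $R$ be the largest exponent plus the total number of terms.

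For $k=0,\dots,R-1$, pair up the terms with exponent $k$ on each side, pairing a leftover term with $2^k\cdot0$. Replace each pair $2^ka+2^kb$ by $2^{k+1}c$, where $c$ is the average of $a$ and $b$. Once all terms on a side have the same exponent, each round halves their number, rounding up. So the row finally reads $2^Rc\le2^Rc'$, with $c$ and $c'$ distinct new variables. Impose it by $c+s+\bar c'=1$, with $s$ new.

Each genuine pairing reduces the number of terms, and each round has at most one leftover per side. The row therefore needs $O(R)$ averages, which is linear in its number of binary digits. The whole system has $O(N)$ ones and no zero row or column. A vector $\xi$ extends to a solution exactly when $\xi\in K$, and the extension is unique. □
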